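# INTEGRAL BASIC SOLUTIONS FOR THE MINIMAL TOTALLY DUAL INTEGRAL $b$-MATCHING SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every integral objective, the minimal totally dual integral system for the uncapacitated $b$-matching polyhedron has an optimal dual solution that is both integral and basic. Such solutions cannot always be chosen consistently: for a certain graph on 16 nodes, with $b$ constant and at least 2, the system has no unimodular triangulation. A fixed tie-breaking rule does produce them if the nodes with $b_i\ge2$ induce a bipartite graph, or if an inequality is admitted for every set of nodes.

**1. Introduction.** A totally dual integral (TDI) system that defines a polytope has an integral optimal dual solution for each integral objective. It also has a basic optimal dual solution. There need not be one solution with both properties.

Cook [5] and Pulleyblank [12] found the minimal TDI system for the $b$-matching polyhedron, and in [7] they extended the result to capacitated $b$-matchings. The proof in [5] removes each unnecessary inequality from a dual solution by distributing its multiplier over other inequalities. This preserves integrality, but it enlarges the support and gives no control over linear dependence. One may therefore ask whether anything is lost in passing to the minimal system. Does it have integral basic solutions? If so, can they be selected by a tie-breaking rule that is independent of the objective?

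Both questions are answered here for uncapacitated $b$-matchings. Integral basic solutions always exist, and their supports can be taken to be parts of bases of the integer lattice (Theorem 4). A tie-breaking rule exists for the system with one inequality for each set of nodes (Theorem 5). It exists for the minimal system when the nodes with $b_i\ge2$ induce a bipartite graph (Theorem 6), but not in general, even for $b\equiv2$ (Theorem 7).

**2. TDI linear systems and basic solutions.** Consider a finite system of inequalities $ax\le\beta_a$, with each $a$ integral, defining a full dimensional polytope in $\mathbb R^n$. An inequality, or its vector $a$, will be called a *row*. A *dual solution* for $c$ is a vector $\lambda\ge0$ with $\sum\lambda_aa=c$. It is optimal if and only if the rows in its support are all tight at some point of the polytope, and they are then tight at every point maximizing $cx$. It is *basic* if these rows are linearly independent.

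A set of rows is *unimodular* if a real combination of them is an integral vector only when all of its coefficients are integers. Equivalently, the set is part of a basis of $\mathbb Z^n$. A dual solution with unimodular support is basic, and it is integral whenever $c$ is.

The next two theorems are quoted for comparison. The first extends a result of Hoffman and Oppenheim [10] on matchings, and the second sharpens a bound of Cook, Fonlupt and Schrijver [6].

THEOREM 1 (Gerards and Sebő [9]). *If the system is* TDI, *then at each vertex some $n$ tight rows form a unimodular set.*

THEOREM 2 (Sebő [15]). *If the system is* TDI *and $n\ge2$, then each integral $c$ has an integral optimal dual solution with at most $2n-2$ nonzero entries.*

Theorem 1 supplies one unimodular cone inside each normal cone. Such cones need not cover the normal cone, and $2n-2$ cannot be replaced by $n$, as Bruns, Gubeladze, Henk, Martin and Weismantel [3] showed. See [1] for later work.

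A *rule* is a finite list of linear functions of $\lambda$, independent of $c$, whose successive maximization over the optimal dual solutions always leaves a single solution. The rule is *integral* if that solution is integral whenever $c$ is. Integral rules are known for the clique inequalities of a perfect graph (Chandrasekaran and Tamir [4], O'Shea and Sebő [11]).

More generally, a *triangulation* is a family $\mathscr T$ of sets of rows, closed under taking subsets, such that each $c$ has exactly one optimal dual solution with support in $\mathscr T$. It is *unimodular* if that solution is integral whenever $c$ is. Any subdivision of the normal fan into cones spanned by unimodular sets of rows gives such a family. Bouvier and Gonzalez-Sprinberg [2] found a four dimensional cone whose Hilbert basis admits no subdivision of this kind.

The supports of the solutions selected by a rule form a triangulation. Indeed, let $\lambda$ be selected, and let the support of $\mu\ge0$ lie in that of $\lambda$. Then $\mu$ is optimal for its own objective. If the rule preferred $\mu'$ to $\mu$, it would prefer $\lambda+\theta(\mu'-\mu)$ to $\lambda$ for small $\theta>0$. So $\mu$ is selected too. It follows that selected solutions are basic, and that an integral rule yields a unimodular triangulation.

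**3. $b$-matchings.** The notation follows [5]. Let $G$ be a loopless graph with nodes $VG$ and edges $EG$, and let $b_i$ be a positive integer for each node $i$. The neighbours of $i$ form the set $N(i)$. The edges with exactly one end in $S$ form $\delta(S)$, and those with two ends in $S$ form $\gamma(S)$. The incidence vectors of $\delta(i)$ and $\gamma(S)$ are written $\delta_i$ and $\gamma_S$.

A *$b$-matching* is an integral $x\ge0$ whose *deficiency* $b_i-x(\delta(i))$ is nonnegative at each node $i$. A node is *saturated* if its deficiency is zero, and *deficient* otherwise. The convex hull of the $b$-matchings is $P(G,b)$. It satisfies the *edge rows*, *node rows* and *set rows*
$$-x_j\le0,\qquad x(\delta(i))\le b_i,\qquad x(\gamma(S))\le\lfloor b(S)/2\rfloor ,$$
where only sets with $\gamma(S)\ne\emptyset$ are considered. The multipliers of these rows are written $s_j$, $y_i$ and $Y_S$. All of the rows together form the *full system*.

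Let $|S|\ge3$ and let $G[S]$ be connected. Then $G[S]$ is *$b$-critical* if for each $i\in S$ it has a $b$-matching with deficiency 1 at $i$ and 0 elsewhere. It is *$b$-bicritical* if the same holds with 2 in place of 1. Counting on the two sides shows that a bipartite graph is neither. Define the following families.

- $\mathscr F$ consists of the sets $S$ for which $G[S]$ is $b$-critical and has no cutnode $i$ with $b_i=1$.
- $\mathscr B$ consists of the sets $S$ for which $G[S]$ is $b$-bicritical.
- $\mathscr B'$ consists of the members of $\mathscr B$ that have no outside neighbour $i$ with $b_i=1$.
- $\mathscr V$ consists of the nodes $i$ with $b(N(i))\ge b_i+2$, those with $b(N(i))=b_i+1$ and $\gamma(N(i))=\emptyset$, and those lying in a two-node component on which $b$ is constant.

The *minimal system* consists of the edge rows, the node rows for $\mathscr V$, and the set rows for $\mathscr F\cup\mathscr B'$. A repeated inequality is counted once.

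THEOREM 3 (Cook [5], Pulleyblank [12]). *The minimal system is a minimal* TDI *defining system for $P(G,b)$.*

By Schrijver [13], it is the only such system with integral left-hand sides, so it depends only on the polytope. If $b(N(i))=b_i$, raising $b_i$ by one does not change the $b$-matchings and creates no new node with this property. Hence, in studying the minimal system, it may be assumed that
$$b(N(i))\ne b_i\quad\text{for every node } i. \tag{3.1}$$

Every $b$-matching satisfies $x(\delta(i))+2x(\gamma(N(i)))\le b(N(i))$. Suppose that (3.1) holds and that some $b$-matching saturates a node $i\notin\mathscr V$. Then $b(N(i))=b_i+1$, there is an edge $j\in\gamma(N(i))$, and
$$2x_j\le1+b_i-x(\delta(i))\quad\text{for every } b\text{-matching } x. \tag{3.2}$$

One more fact is taken from the proof of Theorem 9 in [5]. If a $b$-critical graph $G[K]$ has a cutnode $v$ with $b_v=1$, then each component of $G[K-v]$, together with $v$, induces a $b$-critical graph. Repeated splitting gives sets $K_1,\dots,K_r\in\mathscr F$, the *pieces* of $K$. Their rows add up to the row of $K$, right-hand sides included. A member of $\mathscr F$ contained in $K$ is never separated by a split, so it lies in one piece.

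**4. Basic solutions and $b$-matchings.** For the sake of an induction, the lemmas of this section allow *half-edges*. A half-edge has a single end $i$. It belongs to $\delta(i)$ and to no $\gamma(S)$.

For a real vector $c$, let $\nu(c)$ be the maximum of $cx$ over the $b$-matchings, and let $F(c)$ be the set of $b$-matchings attaining it. A dual solution is called optimal if $\sum\lambda_a\beta_a=\nu(c)$. The *slack* of a row $a$ at $x$ is $\beta_a-ax$.

An integral vector $d$ is *short* if
$$\sum_{i\in VG}|d(\delta(i))|+\sum\{|d_j|: j\text{ a half-edge}\}\le2 .$$
The first lemma is the usual decomposition into alternating walks.

LEMMA 1. *If $x,z\in F(c)$, then $z-x$ is a sum of short vectors $d$, each vanishing wherever $z-x$ does and satisfying $x+d\in F(c)$.*

*Proof.* Take $|z_j-x_j|$ copies of each edge $j$, signed as $z_j-x_j$. At each node, pair copies of opposite sign for as long as possible. The pairings link the copies into open and closed walks, whose signed incidence vectors $d$ are short.

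The copies left unpaired at a node all have the same sign. So $x+d$ lies between $x$ and $z$ on each edge and in each degree, and is a $b$-matching. Thus $cd\le0$ for each $d$. These numbers add up to zero, so each is zero. □

Let a row $a$ be tight on $F(c)$. Then $a\neq0$, so $a$ has positive slack at some $b$-matching. Since
$$\nu(c-ta)+t\beta_a=\max_x\,\{cx+t(\beta_a-ax)\},$$
there is a largest $t$ with $\nu(c-ta)=\nu(c)-t\beta_a$, and it is positive. To *pull* $a$ is to replace $c$ by $c'=c-ta$ for this $t$.

After a pull, $F(c')$ properly contains $F(c)$, and $a$ is not tight on $F(c')$. An optimal dual solution for $c'$ extends to one for $c$ by setting $\lambda_a=t$, and no optimal dual solution for $c$ has $\lambda_a>t$. By Lemma 1,

(4.1) there are $x\in F(c)$ and a short $d$ such that $x+d\in F(c')$ and $a$ is not tight at $x+d$.

The pull is a *unit pull* if $a$ has slack exactly 1 at some $z\in F(c')$. Steps of this kind are a standard tool; compare [4], [6] and [1, Lemma 5].

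LEMMA 2. *In a unit pull, $t=\nu(c)-cz$. If an optimal dual solution for $c'$ has unimodular support, then so does its extension to $c$.*

*Proof.* The first statement follows from $c'z=\nu(c)-t\beta_a$. For the second, take an integral vector that is a combination of $a$ and the support of the solution for $c'$. Multiply it by $x-z$, where $x\in F(c)$. Every row in that support is tight at both $x$ and $z$, so the product is the coefficient of $a$. This coefficient is therefore an integer, and then so are the others. □

Call $c$ *loose* if each node is deficient in some member of $F(c)$. Pulling preserves looseness. Call an edge $j$ *positive* if $c_j>0$. A loose vector has no positive half-edge. The node sets of the components of the spanning subgraph of positive edges are the *$c$-components*.

The next lemma is a weighted form of Gallai's lemma on critical graphs. For $b\equiv1$ the argument is well known; compare Schrijver [14].

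LEMMA 3. *Let $c$ be loose. If $K$ is a $c$-component with $|K|>1$, then $G[K]$ is $b$-critical and the row of $K$ is tight on $F(c)$.*

*Moreover, let one node be chosen in each $c$-component. Then some member of $F(c)$, supported on positive edges, saturates all nodes except the chosen ones and has deficiency 1 at each chosen node whose $c$-component is not a singleton.*

*Proof.* Setting a member of $F(c)$ to zero on the nonpositive edges leaves it in $F(c)$. So consider only members supported on positive edges. These are exactly the sums of optimal solutions on the separate $c$-components.

Let $|K|>1$, and suppose that such an $x$ has one unit of deficiency at $u\in K$ and another at $v\in K$, where possibly $u=v$. Let $w\in K-\{u,v\}$. It is claimed that some such solution is deficient at $w$ and at one of $u,v$. This is clear if $x$ is deficient at $w$. Otherwise choose a solution $z$ deficient at $w$. Lemma 1 gives a short $d$ with $d(\delta(w))<0$, and $x+d$ is as required, since $d$ removes at most one unit of deficiency.

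By the claim, it may be assumed that $u\ne v$. Choose $x,u,v$ to minimize the distance from $u$ to $v$ along positive edges. The distance is not 1, since otherwise a positive edge could be added to $x$. Taking $w$ inside a shortest path now contradicts the choice.

So the total deficiency on $K$ is always at most 1, and by looseness it can be placed at any node of $K$. Hence $b(K)$ is odd, the total deficiency on $K$ is always exactly 1, and $|K|\ge3$. All of the assertions follow. □

LEMMA 4. *Let $c$ be loose. Go through $\mathscr F$ in order of nonincreasing size, pulling each row that is tight when its turn comes. Every pull is a unit pull, and the final vector is nonpositive. Completing with edge rows gives an optimal dual solution for $c$ with unimodular support. If $c$ is integral on its positive edges, then $Y$ is integral.*

*Proof.* Let $c$ denote the current vector and let $S$ be the next set pulled. Earlier rows are no longer tight, so $S$ is a largest member of $\mathscr F$ whose row is tight on $F(c)$.

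Apply Lemma 3, choosing a node of $S$ in each $c$-component that meets $S$. Tightness allows total deficiency at most 1 on $S$, so $S$ lies in a single $c$-component $K$. It therefore lies in a piece of $K$. The rows of all the pieces are tight on $F(c)$, so $S$ is itself a piece.

Take $x\in F(c)$, and take $z\in F(c')$ at which the row of $S$ is not tight. Since $c'\le c$, both may be set to zero on the edges with $c_j\le0$. By Lemma 1 there is a short $d$, supported on positive edges, such that $x+d\in F(c')$ and the row of $S$ has positive slack at $x+d$. This slack is at most that of $K$, which is
$$-d(\gamma(K))=-\tfrac12\sum_{i\in K}d(\delta(i))\le1 .$$
So the pull is a unit pull, with $t=-cd$. If $c$ is integral on its positive edges, then $t$ is an integer and $c'$ has the same property.

At the end no row for $\mathscr F$ is tight, so by Lemma 3 no edge is positive. The edge rows form a unimodular set, and Lemma 2 completes the proof. □

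For a loose $c$, let $H(c)$ be the spanning subgraph formed by the two-ended edges with $c_j\ge0$.

LEMMA 5. *Let $c$ be loose, and suppose that $\sum_i\eta_i\,x(\delta(i))$ is constant modulo 1 on $F(c)$. Then, modulo 1,*

(a) *$\eta_u\equiv\eta_v$ if $u$ and $v$ are in the same $c$-component;*

(b) *$\eta_u\equiv-\eta_v$ if $u$ and $v$ are in different $c$-components and are adjacent in $H(c)$;*

(c) *$\eta_u\equiv0$ if some half-edge $j$ at $u$ has $c_j=0$.*

*Proof.* For (a), compare two solutions from Lemma 3, in which $u$ and $v$ respectively are chosen and all other choices agree. For (b), choose both $u$ and $v$, and compare the solution with the one obtained by adding the joining edge, which has weight zero. For (c), choose $u$ and add the half-edge. □

An arbitrary vector is made loose by subtracting node rows. For $y\ge0$ put $c^y=c-\sum y_i\delta_i$. Then $\nu(c)\le\nu(c^y)+yb$. Let $Q(c)$ be the set of $y\ge0$ for which equality holds. It is compact and contains 0.

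If $y\in Q(c)$, then each $x\in F(c)$ belongs to $F(c^y)$ and saturates the support of $y$. Conversely, if some member of $F(c^y)$ saturates the support of $y$, then $y\in Q(c)$. Fix an order of the nodes. If $y$ is the lexicographically largest member of $Q(c)$, then $c^y$ is loose, since otherwise a node row could be pulled.

This $y$ need not be integral when $c$ is. The next proof keeps $y$ only on a part of the graph where Lemma 5 controls it, and solves the rest afresh.

LEMMA 6. *Every $c$ has an optimal dual solution whose support is unimodular and consists of edge rows, node rows, and set rows for $\mathscr F\cup\mathscr B$.*

*Proof.* Use induction on $|VG|$ and, for a fixed graph, on the number of $b$-matchings outside $F(c)$. The empty graph is trivial.

*Case 1. Every member of $F(c)$ saturates all nodes and vanishes on all half-edges.* Then $b(VG)$ is even and the row of $VG$ is tight on $F(c)$.

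Apply Theorem 3 to the all-ones objective in the graph with the half-edges deleted. Restore the half-edges, using their edge rows to cancel them from the node rows. This writes the row of $VG$, right-hand side included, as a nonnegative integral combination of permitted rows. Let $a$ be a row that occurs. At every $b$-matching, its slack is at most the slack of the row of $VG$, which is
$$\tfrac12\Big(\sum_i\big(b_i-x(\delta(i))\big)+\sum\{x_j:j\text{ a half-edge}\}\Big).$$
Thus $a$ is tight on $F(c)$ and can be pulled. At the point $x+d$ of (4.1), the displayed quantity is at most 1. So the pull is a unit pull, and the result follows from the induction hypothesis and Lemma 2.

*Case 2. Some member of $F(c)$ is deficient at a node $r$, or uses a half-edge $j$ at a node $r$.* Let $y$ be lexicographically largest in $Q(c)$. In the first event $y_r=0$. In the second, $c^y_j\ge0$, and hence $c^y_j=0$.

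Let $R$ be the node set of the component of $H(c^y)$ containing $r$, and let $W=VG-R$. Let $G_R$ be the graph on $R$ formed by $\gamma(R)$ and the half-edges at $R$. Let $G_W$ be the graph on $W$ formed by all remaining edges, where those joining $R$ to $W$ become half-edges. Define
$$c^R=c^y\ \text{ restricted to }EG_R,\qquad c^W=c-\sum_{i\in R}y_i\delta_i\ \text{ restricted to }EG_W .$$

The edges joining $R$ to $W$ are negative in $c^y$, so the problem for $c^y$ separates into one on $G_R$ and one on $G_W$. Consequently $c^R$ is loose in $G_R$ and, with each maximum taken in its own graph,
$$\sum_{i\in R}y_ib_i+\nu(c^R)+\nu(c^W)\le yb+\nu(c^y)=\nu(c). \tag{4.2}$$

Take a dual solution $\lambda^R$ for $c^R$ from Lemma 4, and a dual solution $\lambda^W$ for $c^W$ from the induction hypothesis. The rows they use, extended by zeros, are permitted rows of $G$. (Here it matters that $\lambda^R$ uses no node rows.) Together with $(y_i:i\in R)$ they form a dual solution for $c$, which is optimal by (4.2).

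To check unimodularity, suppose that
$$\sum_{i\in R}\eta_i\delta_i+n^R+n^W$$
is integral, where $\eta_i=0$ whenever $y_i=0$, and $n^R,n^W$ are combinations of the supports of $\lambda^R,\lambda^W$. The vector $n^W$ vanishes on $EG_R$, and $n^Rx$ is constant on $F(c^R)$. So Lemma 5 applies to $\eta$ in $G_R$.

Now $\eta_r$ is an integer, either because $y_r=0$ or by (c). Since $R$ is connected in $H(c^y)$, (a) and (b) show that $\eta$ is integral. Then $n^R$ is integral, and so is $n^W$. Their coefficients are integers by the choice of $\lambda^R$ and $\lambda^W$. □

It remains to exclude the rows of Lemma 6 that are not in the minimal system. From here on there are no half-edges.

THEOREM 4. *For every graph $G$, positive integral $b$ and real $c$, the minimal system has an optimal dual solution with unimodular support. In particular, each integral $c$ has an integral basic optimal dual solution, with at most $|EG|$ nonzero entries among $s$, $y$ and $Y$.*

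*Proof.* Assume (3.1), and use induction on the number of $b$-matchings outside $F(c)$. By Lemma 2, the result follows whenever an edge row admits a unit pull.

Suppose that an edge $j$ has an end $v$ with $b_v=1$, and that its row is tight on $F(c)$. The slack of this row never exceeds 1, so pulling it is a unit pull.

Suppose that the row of a node $i\notin\mathscr V$ is tight on $F(c)$, and take $j$ as in (3.2). Then the row of $j$ is tight on $F(c)$; pull it. At the point $x+d$ of (4.1), the deficiency at $i$ is at most 2, so (3.2) gives $(x+d)_j\le1$. Again the pull is a unit pull.

If neither situation occurs, take the solution given by Lemma 6. Its rows are tight on $F(c)$, so its node rows belong to nodes of $\mathscr V$. If it uses a set $S\in\mathscr B$, then $b(S)$ is even, and every member of $F(c)$ vanishes on $\delta(S)$. So no edge of $\delta(S)$ has an end $v$ with $b_v=1$, and $S\in\mathscr B'$. □

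The rows of the minimal system that are tight at a vertex form the Hilbert basis of its normal cone [13]. Theorem 4 thus says that each normal cone of $P(G,b)$ is covered by unimodular cones spanned by members of its Hilbert basis.

**5. Tie-breaking rules and $b$-matchings.** The choices made in Lemma 6 depend on $c$. To remove this dependence, more must be known about the lexicographically largest member of $Q(c)$.

LEMMA 7. *Let $c$ be integral, let $y$ be lexicographically largest in $Q(c)$, and let $R$ be the node set of a component of $H(c^y)$. If $y$ vanishes somewhere on $R$, then it is integral on $R$. Otherwise $G[R]$ is not bipartite and, modulo 1, either $y\equiv0$ on $R$ or $y\equiv\frac12$ on $R$.*

*Proof.* For $x\in F(c^y)$ one has $\sum y_ix(\delta(i))=cx-\nu(c^y)$. So Lemma 5 applies to $c^y$ with $\eta=y$, and the first assertion follows.

Suppose that $y>0$ on $R$. In the component of $H(c^y)$ on $R$, shrink each $c^y$-component to a node and delete the loops. Assume that the resulting graph is bipartite. Let $\varepsilon_i=\pm1$ on $R$ according to its two sides, and let $\varepsilon_i=0$ elsewhere.

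The vector $g=\sum\varepsilon_i\delta_i$ is constant on $\gamma(K)$ for each $c^y$-component $K$, and is zero on the other edges of $H(c^y)$. So it is a combination of the vectors $\gamma_K$ and the rows of edges outside $H(c^y)$. Hence $gx$ is constant on $F(c^y)$, and $F(c^y-\theta g)=F(c^y)$ for all small $\theta$ of either sign. It follows that $y+\theta\varepsilon\in Q(c)$ for these $\theta$, contrary to the choice of $y$.

So the shrunken graph has an odd circuit, and Lemma 5 gives the stated congruences. If $G[R]$ were bipartite, its $c^y$-components would be singletons by Lemma 3, and the shrunken graph would be bipartite too. □

THEOREM 5. *For every $G$ and $b$, the full system has an integral rule.*

*Proof.* Call a set $W$ even or odd according to the parity of $b(W)$. The row of an even set $W$ is half the sum of the node rows for $W$ and the edge rows for $\delta(W)$. Given an optimal dual solution, put
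$$\hat y_i=y_i+\tfrac12\sum\{Y_W:W\text{ even},\ i\in W\},\qquad \hat s_j=s_j+\tfrac12\sum\{Y_W:W\text{ even},\ j\in\delta(W)\}.$$
With the multipliers of the odd sets, these form another optimal dual solution. The rule first maximizes the $\hat y_i$ in turn. It then maximizes the $Y_S$ for $S\in\mathscr F$ in order of nonincreasing size, and finally the $Y_W$ for even $W$ in any fixed order.

The first stage makes $\hat y$ the lexicographically largest member of $Q(c)$. The second produces the solution of Lemma 4 for $c^{\hat y}$. The vector remaining there is nonpositive, so all other odd sets receive multiplier zero. After the third stage the solution is unique.

Let $c$ be integral. By Lemma 7, $2\hat y$ is integral and $c^{\hat y}$ is integral on its positive edges. So the multipliers of the odd sets are integers, and $2\hat s$ is integral. In the third stage, each $Y_W$ is the least of the current values $2y_i$ for $i\in W$ and $2s_j$ for $j\in\delta(W)$. It is therefore an integer, and $2y$ and $2s$ remain integral.

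At the end $Y$ is integral, so $s_j\equiv y_u+y_v\pmod 1$ for each edge $j$ with ends $u,v$. Suppose that the set $W$ of nodes where $y$ is not integral is nonempty. Then $y\ge\frac12$ on $W$ and $s\ge\frac12$ on $\delta(W)$. Each member of $F(c)$ saturates $W$ and vanishes on $\delta(W)$, so $W$ is even and $\gamma(W)\ne\emptyset$. But then $Y_W$ could have been larger. Thus $y$ is integral, and so is $s$. □

THEOREM 6. *If the nodes with $b_i\ge2$ induce a bipartite graph, then the minimal system has an integral rule.*

*Proof.* Assume (3.1). This preserves the hypothesis, since a node whose value is raised from 1 to 2 has only one neighbour. The hypothesis implies that $\mathscr B$ is empty. The rule maximizes the multipliers one at a time, in three stages:

1. the rows of edges having an end $i$ with $b_i=1$, and the rows of nodes $i\in\mathscr V$ with $b_i=1$;
2. the other node rows of the system;
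3. the rows for $\mathscr F$, in order of nonincreasing size.

The remaining edge multipliers are then determined.

Let $c$ be integral. The rows of the first stage have slack at most 1 at every $b$-matching. So that stage consists of unit pulls, and it leaves an integral vector $c_1$. None of its rows is tight on $F(c_1)$.

Suppose that the row of a node $i\notin\mathscr V$ is tight on $F(c_1)$. Then so is the row of the edge $j$ in (3.2). The triangle formed by $i$ and the ends of $j$ contains a node with $b$-value 1. If that node is $i$, then $b(N(i))=2$. So in every case $j$ has an end with $b$-value 1, a contradiction.

Hence every member of $Q(c_1)$ is supported on the nodes of the second stage, and that stage selects the lexicographically largest member $y$. Its support induces a bipartite graph, so $y$ is integral by Lemma 7. Lemma 4, applied to $c_1^y$, shows that the remaining multipliers are integers. □

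For $b\equiv1$, Theorems 4 and 6 lie close to known proofs of the theorem of Cunningham and Marsh [8], such as [14], and no novelty is claimed for that case. The last theorem shows that 1 is the only constant value of $b$ for which the minimal system always has an integral rule.

THEOREM 7. *There is a graph $G$ with 16 nodes and 48 edges such that, for every $k\ge2$ and $b\equiv k$, the minimal system has no unimodular triangulation. In particular, it has no integral rule.*

*Proof.* Form a directed graph on the eight symbols $f_\alpha$, $g_\alpha$, $h_{\alpha\beta}$, where the subscripts are signs. For all signs $\alpha,\beta,\varepsilon$, it has the labelled arcs
$$f_\alpha\xrightarrow{\ \beta\ }g_\beta,\qquad g_+\xrightarrow{\ \alpha\ }h_{\alpha\beta},\qquad g_-\xrightarrow{\ \beta\ }h_{\alpha\beta},\qquad h_{\alpha\beta}\xrightarrow{\ \varepsilon\ }f_\varepsilon .$$
There are 20 arcs, and at most one joins any two symbols.

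Given a sign $\sigma(p)$ for each symbol $p$, call an arc leaving $p$ *active* if its label is $\sigma(p)$. For every $\sigma$ there is a directed triangle of active arcs: take $h=h_{\sigma(g_+)\sigma(g_-)}$, $f=f_{\sigma(h)}$ and $g=g_{\sigma(f)}$.

The graph $G$ has a pair of nodes $p^+,p^-$ for each symbol $p$, joined by an edge. These eight edges form a perfect matching $M$. For each arc from $p$ to $q$ with label $\alpha$, it also has the edges $p^\alpha q^+$ and $p^\alpha q^-$. These 40 edges will be called *links*.

Let $J$ be a set of pairs, and suppose that one node can be taken from each of them to form a stable set. Let $x^J$ equal $k$ on the edges of $M$ belonging to $J$, and 0 elsewhere. Then

(5.1) no set row of the minimal system is tight at $x^J$.

Indeed, $b(S)-2x^J(\gamma(S))$ is a multiple of $k\ge2$. So tightness forces it to be zero, and $S$ is a union of pairs from $J$. Half of the nodes of $S$ then form a stable set, and a $b$-matching of $G[S]$ that saturates this half saturates the other half too. So $G[S]$ is neither $b$-critical nor $b$-bicritical.

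Each objective below is maximized by such an $x^J$. By (5.1), its optimal dual solutions have $Y=0$. They correspond to the vectors $y\ge0$, supported on the pairs in $J$, for which $s_{uv}=y_u+y_v-c_{uv}$ is nonnegative on all edges and zero on $M$. (Every node has at least two neighbours, so every node is in $\mathscr V$.)

Suppose that $\mathscr T$ is a unimodular triangulation. Call an optimal dual solution *selected* if its support is in $\mathscr T$.

*One pair.* Let $c$ be 1 on $p^+p^-$ and 0 elsewhere. There are two integral optimal dual solutions, each with $y=1$ at one node of the pair. Exactly one is selected. Call its node $v_p$, call the other node $u_p$, and let $\sigma(p)$ be the sign of $u_p$. The support of the other solution is not contained in any member of $\mathscr T$. Hence

(5.2) no selected solution, for any objective, has $y>0$ at $u_p$ and $s>0$ on all links at $u_p$.

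*Two pairs.* Let the arc from $p$ to $q$ be active, so that its links are $u_pu_q$ and $u_pv_q$. Let $c$ be 1 on these two links and on $u_pv_p$ and $u_qv_q$, and 0 elsewhere. Statement (5.1) applies, with the stable set $\{v_p,v_q\}$.

In an integral optimal dual solution, $y$ is the incidence vector of $\{u_p,u_q\}$ or of $\{u_p,v_q\}$. The first violates (5.2) for $q$, so the second is selected.

Now lower $c$ to 0 on $u_pv_q$. The solution given by $\{u_p,v_q\}$ remains optimal and its support is unchanged, so it is still selected. The incidence vector of $\{v_p,u_q\}$ now gives another optimal solution, which is therefore not selected. Hence

(5.3) no selected solution has $y>0$ at $v_p$ and $u_q$, and $s>0$ on all links at these two nodes other than $u_pu_q$.

*Three pairs.* Take a directed triangle of active arcs, and name its symbols $1,2,3$ in order. Let $c$ be 2 on $u_1v_1,u_2v_2,u_3v_3$, let it be 3 on $u_1u_2,u_2u_3,u_3u_1$, and let it be 0 elsewhere. The dual solution with $y=2$ on $u_1,u_2,u_3$ shows that $x^J$ is optimal for these three pairs. Statement (5.1) applies, with the stable set $\{v_1,v_2,v_3\}$.

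In an integral optimal dual solution, the values of $y$ at $u_1,u_2,u_3$ are at most 2, and any two of them add up to at least 3. Up to rotation, they are $(2,2,2)$ or $(1,2,2)$.

The first possibility violates (5.2). In the second, $y$ is 1 at $v_1$ and 2 at $u_2$. Also $s=1$ on $u_2u_3$, and every other link at $v_1$ or $u_2$, except $u_1u_2$, has weight 0 and so has $s>0$. This violates (5.3) for the arc from 1 to 2.

So the selected solution for this integral $c$ is not integral, a contradiction. □

All of the objectives in this proof are maximized at the vertex that equals $k$ on $M$. The Hilbert basis of the normal cone at that vertex therefore has a unimodular cover, by Theorem 4, but no unimodular triangulation. By Theorem 5, a unimodular triangulation exists once the set rows omitted from the minimal system are put back.
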